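\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{How the Hessian-Spectrum Depends on Data at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature of the loss at a minimizer limits the step sizes with which it can be learnt, so it is natural to ask how much curvature a dataset forces on a network. For linear networks with MSE loss, the answer is known for the largest eigenvalue and for the trace of the Hessian, provided the network is wide enough to implement the least-squares solution. We treat all widths and all Schatten norms, for the true Hessian and with no assumption on the features or on the balance between layers. A single formula in the data determines the least norm of the Hessian over the minimizers of a depth-$L$ network, up to an explicit factor that tends to $1$ with $L$. The factor is $1+O(L^{-2})$ for every Schatten norm in wide networks. It is the same for the sharpness at every width, where we show that it is optimal. At large depth we identify the whole flattest spectrum: for linearly realizable classification tasks, it consists of the pairwise geometric means of the class proportions, multiplied by $L$. Finally, we compute the least sharpness of shallow ReLU networks on orthogonal inputs exactly, at every width.
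\end{abstract}

\section{Introduction}

Different parts of the Hessian-spectrum govern different aspects of training. The largest eigenvalue, or sharpness, decides whether a minimizer is stable under gradient descent \cite{wu,cohen}, while the trace is the quantity that label noise implicitly reduces \cite{li}. Singh, Monzio Compagnoni and Orvieto \cite{singh} related the spectrum of a linear network to its training data, and found that the sharpness is set by the largest class proportion. Their formula \cite[Theorem 3]{singh} needs isotropic features, strongly balanced layers, and a network that implements the ordinary least-squares (OLS) solution.

Without balance, minimizers can be arbitrarily sharp, and what the data determine is the \emph{least} curvature over the minimizers. Mulayoff and Michaeli \cite{mulayoff} computed the least sharpness for isotropic features (see also \cite{kamber}), and Marion and Chizat \cite{marion} bounded it for a single output. The work closest to ours is that of Fang, Calhoun and Bi \cite{fang}, who computed it for arbitrary features. The least trace was computed by Xu et al.\ \cite{xu}; see also \cite{gatmiry}. Both formulas are proved for networks that implement the OLS solution, and \cite{fang} notes that its results need this condition. In narrower networks the Gauss-Newton approximation fails even at the minimizers. There, the spectrum has been computed for shallow autoencoders, whose labels equal their features \cite{pasha}.

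Our main result, Theorem~\ref{thm:main}, covers \emph{arbitrary widths} and \emph{all Schatten norms} of the true Hessian. It contains the formulas of \cite{fang} and \cite{xu} as its two endpoints, and gives the optimal constant by which a bottleneck can violate the former. The lower bound extends the test-direction argument of \cite{mulayoff,fang}. For the upper bound we dominate the Hessian by a single Kronecker product, and replace the one-variable minimax argument of \cite{fang} by a matrix one. Theorem~\ref{thm:spectrum} passes from norms to individual eigenvalues, and Theorem~\ref{thm:relu} adds a nonlinearity, which \cite{singh} examined only empirically.

\section{Setup}

Let $X\in\R^{n\times d_0}$ hold the features and $Y\in\R^{n\times d_L}$ the labels. A linear network of depth $L\ge2$ has weights $W=(W_1,\dots,W_L)$, with $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$. Its Mean-Squared Error (MSE) and Hessian are
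\[
\mathcal L(W)=\frac1{2n}\bigl\|XW_1\T\cdots W_L\T-Y\bigr\|_F^2,\qquad H(W)=\nabla^2\mathcal L(W).
\]
We write $\|\cdot\|_p$ for the Schatten norm, the $\ell_p$ norm of the singular values, and $|\cdot|$ for the Euclidean norm of a vector. At a minimizer, $\|H\|_\infty$ is the sharpness and $\|H\|_1$ is the trace. A Ky Fan norm is the sum of the $m$ largest singular values, for some $m$.

Let $X=U_X\Sigma V_X\T$ be a compact Singular Value Decomposition (SVD), with $r=\rank X$, and put
\[
C=\Sigma^2/n\succ0,\qquad M=Y\T U_X/\sqrt n\in\R^{d_L\times r},\qquad F(W)=W_L\cdots W_1V_XC^{1/2}.
\]
Then $\mathcal L(W)=\frac12\|F(W)-M\|_F^2+\text{const}$. We exclude the trivial case $M=0$, and denote the singular values of $M$ by $s_1\ge s_2\ge\cdots$, continued by zeros. The widths enter through
\[
k=\min\{\rank M,d_1,\dots,d_{L-1}\},\qquad \rho=s_{k+1}/s_k\in[0,1].
\]
The network can implement the OLS solution exactly when $\rho=0$.

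By the Eckart--Young theorem, $W$ is a global minimizer if and only if $F(W)$ is a rank-$k$ truncated SVD of $M$,
\[
M_k=UDV\T,\qquad D=\diag(s_1,\dots,s_k),\qquad U\T U=V\T V=I_k.
\]
The residual $R=M-M_k$ satisfies $U\T R=0$, $RV=0$ and $\|R\|_\infty=s_{k+1}$. We study
\[
\Omega=\{W:F(W)=M_k\},\qquad \Lambda_p=\inf_{W\in\Omega}\|H(W)\|_p .
\]
If $\rho<1$, then $M_k$ is unique and $\Omega$ is the set of all global minimizers. If $\rho=1$, our results hold for each choice of $M_k$.

\subsection{Computing the Hessian-spectrum Exactly}

Let $S_\ell=W_L\cdots W_{\ell+1}$ and $E_\ell=W_\ell\cdots W_1V_XC^{1/2}$, where empty products are identities. The Jacobian of $F$ is $J\Delta=\sum_\ell S_\ell\Delta_\ell E_{\ell-1}$. For symmetric $A$ and $B$, write $A\otimes B$ for the operator $Z\mapsto AZB$ on $\R^{d_L\times r}$. The Gauss-Newton matrix $J\T J$ has the same non-zero eigenvalues as the Neural Tangent Kernel (NTK)
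\begin{equation}\label{eq:ntk}
K(W)=JJ\T=\sum_{\ell=1}^L S_\ell S_\ell\T\otimes E_{\ell-1}\T E_{\ell-1}.
\end{equation}
To account for the residual, define a symmetric operator $Q$ on $\R^{d_L\times r}$ by
\begin{equation}\label{eq:Q}
\langle Z,QZ\rangle=\|Z\|_F^2-2\langle R,\,ZVD^{-1}U\T Z\rangle .
\end{equation}
On tangent directions, this is the known Riemannian Hessian of $\frac12\|\cdot-M\|_F^2$ on the manifold of rank-$k$ matrices \cite{vander}. What matters here is that it does not depend on $W$.

\begin{theorem}\label{thm:hessian}
We have $Q\succeq0$, and $H(W)=J\T QJ$ for every $W\in\Omega$. In particular, $H(W)$ has the same non-zero eigenvalues as $Q^{1/2}K(W)Q^{1/2}$.
\end{theorem}

For strongly balanced layers, $W_\ell W_\ell\T=W_{\ell+1}\T W_{\ell+1}$, one has $S_\ell S_\ell\T=(W_LW_L\T)^{L-\ell}$ and $E_\ell\T E_\ell=E_0\T(W_1\T W_1)^\ell E_0$, as used in \cite{singh}. Then $K(W)$ splits into the blocks $\sum_\ell\nu^{L-\ell}E_0\T(W_1\T W_1)^{\ell-1}E_0$, one for each eigenvalue $\nu$ of $W_LW_L\T$. Their eigenvalues are those of \cite[Theorem 2]{singh} when the features are isotropic, and the largest block appears in \cite[Proposition 7]{fang}. We make no use of balance below.

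\section{Unbalanced Deep Networks}

We first identify a family of minimizers that lies below all others, eigenvalue by eigenvalue. For a $k\times k$ matrix $P\succ0$, put
\[
\bar P=UPU\T,\qquad \hat P=VDP^{-1}DV\T .
\]
Given a tuple $\mathbf P=(P_1,\dots,P_{L-1})$ of such matrices, define the \emph{reduced minimizer}
\begin{equation}\label{eq:reduced}
W_1=P_1^{-1/2}DV\T C^{-1/2}V_X\T,\qquad W_\ell=P_\ell^{-1/2}P_{\ell-1}^{1/2}\ \ (1<\ell<L),\qquad W_L=UP_{L-1}^{1/2},
\end{equation}
padded with zeros to the hidden widths. Up to padding, $S_\ell=UP_\ell^{1/2}$ and $E_\ell=P_\ell^{-1/2}DV\T$ for $1\le\ell<L$. Hence this point lies in $\Omega$, and its NTK is
\begin{equation}\label{eq:KP}
K(\mathbf P)=\sum_{\ell=1}^L\bar P_\ell\otimes\hat P_{\ell-1},\qquad\text{where }\ \bar P_L:=I_{d_L},\quad \hat P_0:=C.
\end{equation}
We denote its Hessian by $H(\mathbf P)$.

\begin{theorem}\label{thm:reduction}
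For every $W\in\Omega$ there is a $\mathbf P$ such that $\lambda_j(H(W))\ge\lambda_j(H(\mathbf P))$ for all $j$, where $\lambda_j$ is the $j$-th largest eigenvalue. Consequently, for every Schatten or Ky Fan norm $\Phi$,
\begin{equation}\label{eq:exact}
\inf_{W\in\Omega}\Phi(H(W))=\inf_{\mathbf P}\Phi\bigl(Q^{1/2}K(\mathbf P)Q^{1/2}\bigr).
\end{equation}
The objective on the right is geodesically convex, so each of its local minima is global.
\end{theorem}

Equation \eqref{eq:exact} is exact at every width, and shows that the hidden widths matter only through $k$. It does not yet display the role of the data.

\section{Dependence on Data}

For $p\in[1,\infty]$ and $1/p+1/q=1$, define
\begin{equation}\label{eq:Gamma}
\Gamma_p=L\max_{\substack{A,B\succeq0\\ \|A\|_q,\,\|B\|_q\le1}}\bigl(\tr A\cdot\tr BC\bigr)^{1/L}\,\bigl\|A^{1/2}M_kB^{1/2}\bigr\|_1^{2-2/L},
\end{equation}
where $A$ is $d_L\times d_L$ and $B$ is $r\times r$. The square root of the objective is concave (Lemma~\ref{lem:minimax}), so this is a convex program whose size does not grow with the depth or the hidden widths. With $0^0=1$, let
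\[
c_L=\frac{L\,(L-2)^{1-2/L}}{(L-1)^{2-2/L}}=1+O(L^{-2}).
\]
For example, $c_2=2$, $c_3\approx1.191$, $c_4\approx1.089$ and $c_{10}\approx1.011$.

\begin{theorem}\label{thm:main}
For all data, all widths, all $L\ge2$ and all $p\in[1,\infty]$:
\begin{enumerate}
\item[(i)] $\Gamma_p\le\Lambda_p\le c_L\,(1+\rho)^{2/L}\,\Gamma_p$.
\item[(ii)] $\Gamma_\infty\le\Lambda_\infty\le c_L\,\Gamma_\infty$. For every $L$, the constant $c_L$ is the smallest possible.
\item[(iii)] $\Lambda_p=\Gamma_p$ if $p=1$, or if $p=\infty$ and $\rho=0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are new, while part (iii) recovers the known endpoints. In our normalization, \cite[Theorem 1 and Proposition 3]{fang} state that, for $\rho=0$,
\[
\Lambda_\infty=L\max_{|v|=1}(v\T Cv)^{1/L}|Mv|^{2-2/L}.
\]
Thus $\Gamma_\infty$ is their formula with $M_k$ in place of $M$. Likewise, \cite[Theorem 1]{xu} gives $\Lambda_1=L(d_L\tr C)^{1/L}\|M\|_1^{2-2/L}$ for $\rho=0$, and a footnote there anticipates a similar result for narrower networks. For finite $p$, the factor $(1+\rho)^{2/L}$ cannot be dropped (Appendix~\ref{app:other}).

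At the price of a weaker constant, we obtain a closed form. Let
\[
\Psi_p=L\,\bigl(d_L^{1/p}\|C\|_p\bigr)^{1/L}\,\|D\|_p^{2-2/L},\qquad \kappa_L=\frac{(L-1)^{1-1/L}}{L}\in[1/2,1).
\]

\begin{corollary}\label{cor:closed}
For all $p$, we have $\kappa_L^2\Psi_p\le\Lambda_p\le\Psi_p$. Moreover, $\Lambda_\infty\ge\kappa_L\Psi_\infty$, and $\Lambda_\infty=\Psi_\infty$ if $C$ is a multiple of the identity.
\end{corollary}

Here $\Psi_\infty=L(\|X\|_\infty^2/n)^{1/L}(\|U_X\T Y\|_\infty^2/n)^{1-1/L}$ is the formula of \cite[Theorem 3]{singh}. With all three of its hypotheses removed, it still gives the least sharpness within the factor $1/\kappa_L\le2$, which tends to $1$ with depth.

\textbf{Dependence on width.} A narrower network fits less of the labels, yet it can be forced to be sharper. Appendix~\ref{app:other} gives a dataset on which the least sharpness is at most $5/4$ at width two, and at least $3/2$ at width one.

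\textbf{Dependence on depth.} In deep networks, the data determine the flattest spectrum itself. Let $v_1,\dots,v_k$ be the columns of $V$, and put $\mu_i=L(v_i\T Cv_i)^{1/L}s_i^{2-2/L}$.

\begin{theorem}\label{thm:spectrum}
\begin{enumerate}
\item[(i)] For every $W\in\Omega$ and $m\le k^2$, the sum of the $m$ largest eigenvalues of $H(W)$ is at least the sum of the $m$ largest of the $k^2$ numbers $\sqrt{\mu_i\mu_j}$.
\item[(ii)] Fix the data, $k$, $M_k$ and $p\in(1,\infty)$, and let $L\to\infty$. If $W^{(L)}\in\Omega$ satisfies $\|H(W^{(L)})\|_p/\Lambda_p\to1$, then the sorted eigenvalues of $H(W^{(L)})/L$ converge in $\ell_p$ to the sorted numbers $(s_is_j)_{i,j\le k}$, followed by zeros.
\end{enumerate}
\end{theorem}

The limit is the same for every $p\in(1,\infty)$. For balanced OLS solutions on isotropic features, the formula of \cite[Theorem 2]{singh}, divided by $L$, tends instead to the logarithmic mean of $s_i^2$ and $s_j^2$. This exceeds the geometric mean $s_is_j$ whenever $s_i\ne s_j$. So balanced layers have the least top eigenvalue on isotropic features, but in general not the flattest spectrum.

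\textbf{Dependence on features.} The $s_i$ depend on $X$ only through its column space. By Corollary~\ref{cor:closed}, whitening therefore changes the least sharpness only through $\|C\|_\infty^{1/L}$ and a factor of at most $2$, however ill-conditioned the raw features are.

\textbf{Dependence on labels.} Suppose that $Y$ is one-hot and its columns lie in the column space of $X$, which is automatic if $r=n$. Then $s_i^2=\alpha_i$, the $i$-th largest class proportion. The labels enter $\Psi_\infty$ through $\alpha_1^{1-1/L}$, and $\Psi_p$ through
\[
\Bigl(\sum_{i\le k}\alpha_i^{p/2}\Bigr)^{(2-2/L)/p}.
\]
When $k$ is the number of classes, there is a threshold at the Frobenius norm. Moving samples from a smaller class to a larger one increases $\Psi_p$ for $p>2$, leaves $\Psi_2$ unchanged, and decreases $\Psi_p$ for $p<2$. The eigenvalues in Theorem~\ref{thm:spectrum}(ii) are asymptotic to $L\sqrt{\alpha_i\alpha_j}$.

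\textbf{Ablating linearity.} Consider $f(x)=\sum_{j=1}^m a_j\max\{0,\langle w_j,x\rangle\}$ with $m\ge2$, and the loss $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. We restrict to parameters at which no pre-activation $\langle w_j,x_i\rangle$ vanishes, so that the Hessian exists. For $G\subseteq[n]$, let $y_G$ be $y$ with the entries outside $G$ set to zero.

\begin{theorem}\label{thm:relu}
Let $XX\T=\sigma^2I_n$ with $\sigma>0$, and let all $y_i\ne0$. The least sharpness over the zero-loss parameters is
\[
\frac{2\sigma}{n}\,\min_{\mathcal G}\,\max_{G\in\mathcal G}|y_G|,
\]
where $\mathcal G$ ranges over the partitions of $[n]$ into at most $m$ blocks, each containing labels of a single sign.
\end{theorem}

For labels $\pm1$ with class sizes $n_\pm\ge1$, this equals $2(\sigma^2/n)^{1/2}(t/n)^{1/2}$, where $t$ is the least positive integer with $\lceil n_+/t\rceil+\lceil n_-/t\rceil\le m$. For $m=2$ we get $t/n=\alpha_1$, which is precisely the linear law of \cite{singh} at $L=2$. In general, $n/m\le t\le\lceil n/(m-1)\rceil$ whatever the class sizes, so width removes the dependence on class proportions. At $m\ge n$, the optimum uses one neuron per sample, as do the flat memorizing networks of \cite{wen,liang}.

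\textbf{Limitations.} Outside the equality cases above, the exact value of $\Lambda_p$ is given only by the optimization problem \eqref{eq:exact}, and we do not know the optimal constant in Theorem~\ref{thm:main}(i) for $1<p<\infty$. Our lower bounds hold at every minimizer, but we do not claim that training selects a flattest one.

\appendix

\section{Omitted Proofs}

Throughout, $\Phi$ is a Schatten or Ky Fan norm. We use the following standard facts \cite{bhatia}. The norm $\Phi$ is orthogonally invariant, and monotone on positive semidefinite matrices. For $A,B\succeq0$, the matrices $A^{1/2}BA^{1/2}$ and $B^{1/2}AB^{1/2}$ have the same eigenvalues, and $A\otimes B$ is monotone in each factor. Finally, $\|A\otimes B\|_p=\|A\|_p\|B\|_p$.

Complete $U$ and $V$ to orthogonal matrices $[U\ U_\perp]$ and $[V\ V_\perp]$. For $Z\in\R^{d_L\times r}$, let
\[
Z_{11}=U\T ZV,\quad Z_{12}=U\T ZV_\perp,\quad Z_{21}=U_\perp\T ZV,\quad Z_{22}=U_\perp\T ZV_\perp,
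\]
and let $\Pi=UU\T\otimes VV\T$ be the projection onto the first block. Since $R$ is supported on the last block, \eqref{eq:Q} reads
\begin{equation}\label{eq:Qblock}
\langle Z,QZ\rangle=\|Z\|_F^2-2\langle R_{22},Z_{21}D^{-1}Z_{12}\rangle .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
The second term of \eqref{eq:Qblock} is at most $2\rho\|Z_{21}\|_F\|Z_{12}\|_F\le\rho(\|Z_{21}\|_F^2+\|Z_{12}\|_F^2)$ in absolute value. Therefore
\begin{equation}\label{eq:Qbound}
0\preceq Q\preceq\Pi+(1+\rho)(I-\Pi).
\end{equation}
Expand $F(W+t\Delta)=M_k+tZ+t^2Z'+O(t^3)$, where $Z=J\Delta$. Then
\[
\langle\Delta,H\Delta\rangle=\|Z\|_F^2-2\langle R_{22},Z'_{22}\rangle .
\]
If $R=0$, we are done. Otherwise some hidden width equals $k$, so $F=F(W+t\Delta)$ has rank at most $k$. For small $t$, the block $F_{11}=D+O(t)$ is invertible, and its Schur complement must vanish:
\[
F_{22}=F_{21}F_{11}^{-1}F_{12}=t^2Z_{21}D^{-1}Z_{12}+O(t^3).
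\]
Thus $Z'_{22}=Z_{21}D^{-1}Z_{12}$, and $H=J\T QJ=(Q^{1/2}J)\T(Q^{1/2}J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $1\le\ell<L$. Since $S_\ell E_\ell=UDV\T$, the columns of $U$ lie in the range of $S_\ell$. So $T=S_\ell^\dagger U$, with $\dagger$ the pseudoinverse, satisfies $S_\ell T=U$ and has rank $k$. Put $P_\ell=(T\T T)^{-1}$. Both $TP_\ell T\T$ and $S_\ell^\dagger S_\ell$ are orthogonal projections, and $S_\ell^\dagger S_\ell E_\ell=TDV\T$. Hence
\[
S_\ell S_\ell\T\succeq S_\ell TP_\ell T\T S_\ell\T=\bar P_\ell,\qquad
E_\ell\T E_\ell\succeq VDT\T TDV\T=\hat P_\ell .
\]
Comparing \eqref{eq:ntk} with \eqref{eq:KP} gives $K(W)\succeq K(\mathbf P)$. The eigenvalue inequalities and \eqref{eq:exact} now follow from Theorem~\ref{thm:hessian} and Weyl's monotonicity principle.

For convexity we argue as in covariance estimation \cite{wiesel}. Any two tuples are joined by a geodesic $P_\ell(t)=G_\ell e^{t\Theta_\ell}G_\ell\T$, with $G_\ell$ invertible and $\Theta_\ell$ diagonal. Both $P_\ell(t)$ and $P_\ell(t)^{-1}$ are sums of fixed positive semidefinite matrices multiplied by exponentials in $t$. The same then holds for $Q^{1/2}K(\mathbf P(t))Q^{1/2}$, which is therefore convex in $t$ for the semidefinite order. As $\Phi$ is monotone and convex, the objective is convex in $t$.
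\end{proof}

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first two compare the Hessian of a reduced minimizer with its NTK.

\begin{lemma}\label{lem:lower}
$\Phi(H(\mathbf P))\ge\Phi(K(\mathbf P))$ for every $\mathbf P$.
\end{lemma}

\begin{proof}
The reflection $O=(2UU\T-I)\otimes I$ commutes with $K=K(\mathbf P)$. It fixes $Z_{12}$ and negates $Z_{21}$, so $Q+OQO=2I$ by \eqref{eq:Qblock}. Hence $K$ is the average of $K^{1/2}QK^{1/2}$ and $OK^{1/2}QK^{1/2}O$. By Theorem~\ref{thm:hessian}, both have norm $\Phi(H(\mathbf P))$.
\end{proof}

Given $P\succ0$ and $a,b,c>0$ with $ab^{L-2}c=1$, consider the reduced minimizer with $P_\ell=ab^{\ell-1}P$. By \eqref{eq:KP}, its NTK is $K=K_1+K_2+K_3$, where
\begin{equation}\label{eq:three}
K_1=a\,\bar P\otimes C,\qquad K_2=(L-2)b\,\bar P\otimes\hat P,\qquad K_3=c\,I\otimes\hat P.
\end{equation}
When $L=2$, we have $K_2=0$, and every prescription of $b$ below is to be ignored.

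\begin{lemma}\label{lem:upper}
Let $\tau=1+\rho$. The Hessian $H$ of this minimizer satisfies
\begin{align}
\|H\|_p&\le\|K_1+K_2\|_p+\|K_3\|_p,\label{eq:up1}\\
\|H\|_p&\le\|\tau K_1+K_2+\tau K_3\|_p.\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
Matrices in the range of $K_1+K_2$ have $Z_{21}=0$, and those in the range of $K_3$ have $Z_{12}=0$. On both ranges, the form \eqref{eq:Qblock} equals $\|Z\|_F^2$. So if $N$ is either of these two operators, then $N^{1/2}QN^{1/2}=N$, and $\|Q^{1/2}NQ^{1/2}\|_p=\|N\|_p$. The triangle inequality for $Q^{1/2}KQ^{1/2}$ gives \eqref{eq:up1}.

Next let $T=\Pi+\sqrt\tau(I-\Pi)$. By \eqref{eq:Qbound}, $\|H\|_p\le\|K^{1/2}T^2K^{1/2}\|_p=\|TKT\|_p$. Split $K'=K_1+K_3\succeq0$ into blocks along $\Pi$ and $I-\Pi$. Since $K_2=\Pi K_2\Pi$,
\[
TKT=\begin{pmatrix}K_2+K'_{11}&\sqrt\tau K'_{12}\\ \sqrt\tau K'_{21}&\tau K'_{22}\end{pmatrix}
\preceq\begin{pmatrix}K_2+\tau K'_{11}&\sqrt\tau K'_{12}\\ \sqrt\tau K'_{21}&\tau K'_{22}\end{pmatrix}.
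\]
With $\tilde K=K_2+\tau K'$, the right-hand side is the convex combination
\[
\tfrac12(1+\tau^{-1/2})\,\tilde K+\tfrac12(1-\tau^{-1/2})\,(2\Pi-I)\tilde K(2\Pi-I).
\]
Its norm is at most $\|\tilde K\|_p$, which gives \eqref{eq:up2}.
\end{proof}

The third lemma produces the Kronecker product that will dominate \eqref{eq:three}.

\begin{lemma}\label{lem:minimax}
The square root of the objective in \eqref{eq:Gamma} is concave. For every $\Gamma'>\Gamma_p$, there are $P\succ0$ and $\xi,\eta,\gamma>0$ with $\xi\eta\gamma^{L-1}=1$ and
\begin{equation}\label{eq:product}
\bigl\|\xi I+(L-1)\bar P\bigr\|_p\cdot\bigl\|\eta C+(L-1)\gamma\hat P\bigr\|_p\le L\Gamma'.
\end{equation}
\end{lemma}

\begin{proof}
Consider
\[
\psi=\tr\bigl[A\bigl(\xi I+(L-1)\bar P\bigr)\bigr]+\tr\bigl[B\bigl(\eta C+(L-1)g^2\hat P\bigr)\bigr].
\]
Here $(A,B)$ ranges over the compact convex set in \eqref{eq:Gamma}, and $(\xi,\eta,g,P)$ over the convex set given by $\xi,\eta,g>0$, $\xi\eta g^{2L-2}\ge1$ and $P\succ0$. The function $\psi$ is continuous, and linear in $(A,B)$. It is convex in $(\xi,\eta,g,P)$, because $(z,P)\mapsto z\T P^{-1}z$ is jointly convex. By Sion's minimax theorem \cite{sion}, $\inf\max_{A,B}\psi=\max_{A,B}\inf\psi$. By the duality of Schatten norms, $\max_{A,B}\psi$ is the sum of the two norms in \eqref{eq:product}, with $\gamma=g^2$.

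We now compute the infimum for fixed $(A,B)$. For $A',B'\succeq0$, Alberti's formula \cite{alberti} gives
\[
\inf_{P\succ0}\bigl[\tr A'P+\tr B'P^{-1}\bigr]=2\tr\bigl(A'^{1/2}B'A'^{1/2}\bigr)^{1/2}.
\]
Indeed, the right-hand side is $2\|A'^{1/2}P^{1/2}\cdot P^{-1/2}B'^{1/2}\|_1$, so ``$\ge$'' follows from Cauchy--Schwarz. For definite $A'$ and $B'$, equality holds at $P=A'^{-1/2}(A'^{1/2}B'A'^{1/2})^{1/2}A'^{-1/2}$. In general, add $\epsilon I$ to both and let $\epsilon\to0$.

Take $A'=U\T AU$ and $B'=g^2DV\T BVD$. The non-zero eigenvalues of $A'B'$ are those of $g^2A^{1/2}M_kBM_k\T A^{1/2}$, so the formula yields $2g\phi$, with $\phi=\|A^{1/2}M_kB^{1/2}\|_1$. The AM--GM inequality for $2L$ terms then gives
\[
\inf\psi=\inf_{\xi\eta g^{2L-2}\ge1}\bigl[\xi\tr A+\eta\tr BC+(2L-2)g\phi\bigr]
=2L\bigl(\tr A\cdot\tr BC\cdot\phi^{2L-2}\bigr)^{1/(2L)},
\]
where both sides are zero if a coefficient vanishes. This expression is concave, being an infimum of linear functions, and its maximum is $2\sqrt{L\Gamma_p}$.

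So at some feasible point the two norms sum to at most $2\sqrt{L\Gamma'}$, and their product is at most $L\Gamma'$. Decreasing $\xi$ until $\xi\eta\gamma^{L-1}=1$ preserves this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Let $(A,B)$ be feasible in \eqref{eq:Gamma}. For every $P\succ0$, Cauchy--Schwarz gives
\[
\tr A\bar P\cdot\tr B\hat P=\|A^{1/2}UP^{1/2}\|_F^2\,\|P^{-1/2}DV\T B^{1/2}\|_F^2\ge\|A^{1/2}M_kB^{1/2}\|_1^2 .
\]
Since $\|A\otimes B\|_q\le1$, H\"older's inequality and AM--GM give
\[
\|K(\mathbf P)\|_p\ge\sum_{\ell=1}^L\tr A\bar P_\ell\cdot\tr B\hat P_{\ell-1}
\ge L\Bigl(\tr A\cdot\tr BC\prod_{\ell=1}^{L-1}\tr A\bar P_\ell\cdot\tr B\hat P_\ell\Bigr)^{1/L}.
\]
Combining the two displays and maximizing over $(A,B)$,
\begin{equation}\label{eq:Klower}
\|K(\mathbf P)\|_p\ge\Gamma_p\qquad\text{for every }\mathbf P .
\end{equation}
Theorem~\ref{thm:reduction} and Lemma~\ref{lem:lower} now yield $\Lambda_p\ge\Gamma_p$.

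\emph{Upper bound in (i).} Fix $\Gamma'>\Gamma_p$, and take $P,\xi,\eta,\gamma$ from Lemma~\ref{lem:minimax}. Put $\theta=\tau^{2/L}c_L/L$ and
\[
a=\frac{\theta(L-1)\eta}{\tau},\qquad b=\frac{\theta(L-1)^2\gamma}{L-2},\qquad c=\frac{\theta(L-1)\xi\gamma}{\tau}.
\]
Then $ab^{L-2}c=\theta^L\tau^{-2}(L-1)^{2L-2}/(L-2)^{L-2}=1$. Moreover,
\[
\tau K_1+K_2+\tau K_3\preceq\theta\,\bigl(\xi I+(L-1)\bar P\bigr)\otimes\bigl(\eta C+(L-1)\gamma\hat P\bigr),
\]
because the right-hand side expands into four positive semidefinite terms, which include the non-zero terms on the left. By \eqref{eq:up2} and \eqref{eq:product}, $\Lambda_p\le\theta L\Gamma'=c_L\tau^{2/L}\Gamma'$. Let $\Gamma'\downarrow\Gamma_p$.

\emph{Upper bound in (ii).} Take $p=\infty$ in Lemma~\ref{lem:minimax}, and put $\pi=\|P\|_\infty$, $t=\xi^{1/L}\pi^{1-1/L}$ and $N=VD^2V\T$. The first norm in \eqref{eq:product} is $\xi+(L-1)\pi\ge Lt$, and $\hat P\succeq N/\pi$. Hence $u=t\eta$ and $w=t\gamma/\pi$ satisfy
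\begin{equation}\label{eq:uw}
uw^{L-1}=1,\qquad\|uC+(L-1)wN\|_\infty\le\Gamma'.
\end{equation}
Now use \eqref{eq:three} with $I_k$ in place of $P$, so that $\hat P=N$, and with
\[
\vartheta=\Bigl(\frac{L-2}{L-1}\Bigr)^{1-2/L},\qquad a=\vartheta u,\qquad b=\vartheta\,\frac{L-1}{L-2}\,w,\qquad c=\vartheta w .
\]
Again $ab^{L-2}c=1$. By \eqref{eq:uw}, $\|K_1+K_2\|_\infty\le\vartheta\Gamma'$ and $\|K_3\|_\infty\le\vartheta\Gamma'/(L-1)$. So \eqref{eq:up1} gives $\Lambda_\infty\le\vartheta L\Gamma'/(L-1)=c_L\Gamma'$. Let $\Gamma'\downarrow\Gamma_\infty$. The optimality of $c_L$ is proved in Appendix~\ref{app:other}.

\emph{Part (iii).} Let $p=\infty$ and $\rho=0$, so that $Q=I$. The choice $P=I_k$, $a=u$, $b=c=w$, which is the construction of \cite{fang}, gives $K\preceq I\otimes(uC+(L-1)wN)$. Hence $\Lambda_\infty\le\Gamma'$ for every $\Gamma'>\Gamma_\infty$.

Finally, for any $p$ and $\rho$, the choice $P=D$ in \eqref{eq:up1} gives
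\[
\|H\|_p\le a\|D\|_p\|C\|_p+(L-2)b\|D\|_p^2+c\,d_L^{1/p}\|D\|_p .
\]
Count the middle term as $L-2$ summands, and choose $a,b,c$ so that all $L$ summands are equal. This shows that
\begin{equation}\label{eq:Psi}
\Lambda_p\le\Psi_p .
\end{equation}
For $p=1$, the identities $A=I$ and $B=I$ are feasible in \eqref{eq:Gamma}, so $\Gamma_1\ge\Psi_1\ge\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
The upper bound is \eqref{eq:Psi}. For the lower bounds, it suffices to bound $\Gamma_p$. Choose a diagonal $D'\succeq0$ and a $C'\succeq0$, both of unit Schatten $q$-norm, with $\tr DD'=\|D\|_p$ and $\tr CC'=\|C\|_p$. The pair
\[
A=\tfrac1L\,d_L^{-1/q}I+\tfrac{L-1}L\,UD'U\T,\qquad B=\tfrac1L\,C'+\tfrac{L-1}L\,VD'V\T
\]
is feasible, with $\tr A\ge d_L^{1/p}/L$ and $\tr BC\ge\|C\|_p/L$. The singular values of $A^{1/2}M_kB^{1/2}$ are monotone in $A$ and in $B$, so their sum is at least $\frac{L-1}L\|D\|_p$. Hence $\Gamma_p\ge\kappa_L^2\Psi_p$.

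For $p=\infty$, take instead $A=UD'U\T$, which has trace $1$. The sum of the singular values is then at least $(\frac{L-1}L)^{1/2}s_1$, and $\Gamma_\infty\ge\kappa_L\Psi_\infty$. If $C$ is a multiple of the identity, also taking $B=VD'V\T$ gives $\Gamma_\infty\ge\Psi_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
(i) By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:lower}, it suffices to bound the Ky Fan norms of $K=K(\mathbf P)$. Let $u_1,\dots,u_k$ be the columns of $U$. The matrices $u_iv_j\T$ are orthonormal, and by AM--GM the corresponding diagonal entries of $K$ satisfy
\[
e_{ij}:=\sum_{\ell=1}^L(u_i\T\bar P_\ell u_i)(v_j\T\hat P_{\ell-1}v_j)
\ge L\Bigl(v_j\T Cv_j\prod_{\ell=1}^{L-1}s_j^2\,(P_\ell)_{ii}\,(P_\ell^{-1})_{jj}\Bigr)^{1/L}.
\]
Since $(P_\ell)_{ii}(P_\ell^{-1})_{ii}\ge1$, we get $e_{ij}e_{ji}\ge\mu_i\mu_j$, and so $\frac12(e_{ij}+e_{ji})\ge\sqrt{\mu_i\mu_j}$. For any set of $m$ pairs $(i,j)$, Ky Fan's maximum principle bounds both $\sum e_{ij}$ and $\sum e_{ji}$ by the sum of the $m$ largest eigenvalues of $K$. Averaging the two bounds proves (i).

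(ii) Let $x^{(L)}$ be the sorted eigenvalues of $H(W^{(L)})/L$, and let $z$ be the sorted numbers $s_is_j$, both continued by zeros. By \eqref{eq:Psi},
\[
\limsup_L\|x^{(L)}\|_{\ell_p}\le\lim_L\Psi_p/L=\|D\|_p^2=\|z\|_{\ell_p}.
\]
Since $C\succ0$, we have $\mu_i/L\to s_i^2$. So (i) gives $\liminf_L\sum_{j\le m}x_j^{(L)}\ge\sum_{j\le m}z_j$ for every $m\le k^2$. Summation by parts yields $\liminf_L\sum_jx_j^{(L)}z_j^{p-1}\ge\|z\|_{\ell_p}^p$. By H\"older's inequality, $\liminf_L\|x^{(L)}+z\|_{\ell_p}\ge2\|z\|_{\ell_p}$. The uniform convexity of $\ell_p$ now forces $x^{(L)}\to z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $h_j\in\R^n_{\ge0}$ be the vector of activations of neuron $j$, and let $T_j$ be its support. At zero loss, the Hessian is $\frac1nJ\T J$, where $J$ is now the Jacobian of the $n$ predictions. Since $XX\T=\sigma^2I$,
\begin{equation}\label{eq:relu}
|J\T z|^2=\sum_{j=1}^m\bigl(\sigma^2a_j^2|z_{T_j}|^2+\langle h_j,z\rangle^2\bigr),\qquad z\in\R^n .
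\end{equation}

\emph{Upper bound.} Given $\mathcal G$, assign one neuron to each block $G$. Give it an output weight $a$ with $a^2=|y_G|/\sigma$ and with the sign of the labels in $G$. The inputs are linearly independent, so we can set its pre-activations to $y_i/a>0$ on $G$ and to $-1$ elsewhere. Set all pre-activations of the unused neurons to $-1$. The loss is zero. By \eqref{eq:relu}, $JJ\T$ is block diagonal, with blocks $\sigma|y_G|I+\sigma y_Gy_G\T/|y_G|$ of norm $2\sigma|y_G|$.

\emph{Lower bound.} Consider zero-loss parameters of sharpness $\lambda$. Let $\mathcal I$ be a non-empty set of samples whose labels all have sign $\epsilon$, and put $g_j=a_j\langle h_j,y_{\mathcal I}\rangle$. Then $\sum_jg_j=|y_{\mathcal I}|^2>0$. Moreover, $g_j>0$ exactly when $\epsilon a_j>0$ and $T_j\cap\mathcal I\ne\emptyset$. Take $z=y_{\mathcal I}$ in \eqref{eq:relu}, and apply AM--GM to each neuron, as in \cite{nacson}:
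\[
n\lambda|y_{\mathcal I}|^2\ge2\sigma\sum_{j:\,g_j>0}|y_{T_j\cap\mathcal I}|\,g_j\ge2\sigma|y_{\mathcal I}|^2\min_{j:\,g_j>0}|y_{T_j\cap\mathcal I}| .
\]
So some neuron $j$ with $\epsilon a_j>0$ has $0<|y_{T_j\cap\mathcal I}|\le n\lambda/(2\sigma)$.

Start with $\mathcal I$ equal to all samples of sign $\epsilon$. Declare $T_j\cap\mathcal I$ a block, remove it from $\mathcal I$, and repeat until $\mathcal I$ is empty. A chosen neuron is inactive on the remaining samples, so it is never chosen again, and the two signs use disjoint sets of neurons. This produces a partition into at most $m$ blocks of a single sign, each with $2\sigma|y_G|/n\le\lambda$.
\end{proof}

\section{Other Results}\label{app:other}

\subsection{Tightness of the Bounds}

All our examples come from one family. Let $n=d_0=d_L=d+1$, let all hidden widths be one, and for $\epsilon,s\in(0,1]$ let
\[
C=\diag(\epsilon,1,\dots,1),\qquad M=\diag(1,s,\dots,s),\qquad M_1=\diag(1,0,\dots,0).
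\]
These arise from $X=\sqrt n\,C^{1/2}$ and $Y=\sqrt n\,M$, and have $k=1$ and $\rho=s$. The $P_\ell$ are scalars. Put $a=P_1$, $c=1/P_{L-1}$ and $\beta=\sum_{\ell=2}^{L-1}P_\ell/P_{\ell-1}$, and let $b$ satisfy $ab^{L-2}c=1$. By AM--GM, $\beta\ge(L-2)b$, with equality for $P_\ell=ab^{\ell-1}$.

The operator $K(\mathbf P)$ is diagonal in the entries of $Z$. It multiplies entry $(1,1)$ by $\epsilon a+\beta+c$, the entries $(1,j)$ by $a$ and the entries $(j,1)$ by $c$, for $j>1$, and it annihilates the rest. The operator $Q$ couples $(1,j)$ with $(j,1)$, with coefficient $-s$. Hence, up to zeros, the spectrum of $H(\mathbf P)$ consists of $\epsilon a+\beta+c$ and $d$ copies of the spectrum of
\begin{equation}\label{eq:block}
\begin{pmatrix}a&-s\sqrt{ac}\\-s\sqrt{ac}&c\end{pmatrix}.
\end{equation}
By Theorem~\ref{thm:reduction}, a lower bound that holds for all $\mathbf P$ holds on all of $\Omega$.

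\textbf{The constant in Theorem~\ref{thm:main}(ii) is optimal.} Take $d=1$ and $s=1-\epsilon$. The matrix \eqref{eq:block} dominates $s$ times its value at $s=1$, so its top eigenvalue is at least $s(a+c)$. Bounding a maximum by a weighted average and applying AM--GM,
\begin{align*}
\frac{\|H(\mathbf P)\|_\infty}{s}&\ge\max\{a+c,\ (L-2)b+c\}\ge\frac a{L-1}+(L-2)\cdot\frac{(L-2)b}{L-1}+c\\
&\ge L\Bigl(\frac{(L-2)^{L-2}}{(L-1)^{L-1}}\Bigr)^{1/L}=c_L\,(L-1)^{1-1/L}.
\end{align*}
On the other hand, a feasible pair in \eqref{eq:Gamma} has $\tr A,\tr B\le1$. If $x$ is the first diagonal entry of $B$, then $\|A^{1/2}M_1B^{1/2}\|_1^2\le x$ and $\tr BC\le\epsilon x+1-x$. Thus, as $\epsilon\to0$,
\[
\Gamma_\infty\le L\max_{x\in[0,1]}(\epsilon x+1-x)^{1/L}x^{1-1/L}\longrightarrow(L-1)^{1-1/L}.
\]
Hence $\Lambda_\infty/\Gamma_\infty\to c_L$, which completes the proof of Theorem~\ref{thm:main}.

\textbf{The factor $(1+\rho)^{2/L}$ is needed for finite $p$.} Take $\epsilon=s=1$ and $1<p<\infty$, and put $t_d=L\bigl((L-2)^{(p-1)(L-2)}d^2\bigr)^{1/L}$. The eigenvalues of \eqref{eq:block} are $0$ and $a+c\ge2\sqrt{ac}$, so AM--GM gives
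\[
\|H(\mathbf P)\|_p^p\ge(L-2)\cdot(L-2)^{p-1}b^p+2\cdot2^{p-1}d\,(ac)^{p/2}\ge4^{(p-1)/L}\,t_d .
\]
Now choose $P_\ell=ab^{\ell-1}$ with $a=c$ and, if $L>2$, with $da^p=(L-2)^{p-1}b^p$. By \eqref{eq:Klower}, as $d\to\infty$,
\[
\Gamma_p^p\le\bigl(2a+(L-2)b\bigr)^p+2da^p=(1+o(1))\,t_d .
\]
So $\liminf_{d}\Lambda_p/\Gamma_p\ge4^{(1-1/p)/L}$. This exceeds $c_L$ for large $L$, and tends to $4^{1/L}=(1+\rho)^{2/L}$ as $p\to\infty$.

\textbf{A bottleneck can increase the least sharpness.} Take $L=2$, $d=1$, $s=1/2$ and $\epsilon=1/4$. At width one, $ac=1$, and the top eigenvalue of \eqref{eq:block} is at least $(a+c)/2+s\ge3/2$. At width two, $\rho=0$, and $P_1=I_2$ gives $K=I\otimes(C+M\T M)=\frac54I$.

\end{document}
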